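# A counterexample with a pointed cone for Minty type vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crespi, Ginchev and Rocca extended the Minty vector variational inequality by infinite elements. They asked whether, for a pointed ordering cone and a function with lower semicontinuous positive scalarizations, the function can fail to increase along the rays from a solution. We show that it can, in a Hilbert space of density $\aleph_1$. For a proper closed convex cone with nonempty interior in a superreflexive Banach space we obtain a dichotomy. Either the cone has a strictly positive functional and there is no counterexample, or every continuous function on $[0,1]$ is a uniform limit of such semicontinuous functions for which every point solves the inequality. A reflexive space contains a pointed cone admitting a counterexample if and only if it is nonseparable.

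**Keywords.** Minty vector variational inequality, increasing-along-rays property, infinite elements, strictly positive functional, nonseparable Banach space.

**Mathematics Subject Classification.** 47J20, 49J52, 90C29, 46B26, 46B40

## Introduction

A solution $x^*$ of a scalar Minty variational inequality (VI) of differential type carries global information. If the primitive function is radially lower semicontinuous, it increases along the rays starting at $x^*$ [4]. To obtain both this implication and a converse for vector functions, Crespi, Ginchev and Rocca [5] added to the image space one infinite element for each direction. They studied the extended VI

$$f'(x,x^*-x)\cap(-\tilde C)\neq\emptyset,\qquad x\in K, \tag{1}$$

where $\tilde C$ is the ordering cone $C$ together with its infinite elements.

Theorem 5 of [5] derives increase along rays from (1), provided that the infinite elements needed in (1) have directions in $-\operatorname{int}C$. Example 6 of [5], in which $C$ is a half-plane, shows that this restriction cannot simply be deleted. The authors ask whether such an example exists with a pointed cone.

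We construct one, and the failure is complete. For any cone in a Banach space satisfying a condition (U), every continuous function on $[0,1]$ can be lowered slightly, on a null set, so that its positive scalarizations remain lower semicontinuous and *every* point solves (1) (Theorem 1). In particular, a solution may be strictly dominated by all other feasible points. The Pareto cone for uncountably many criteria satisfies (U).

The construction determines how far Theorem 5 of [5] can be improved in superreflexive spaces, and so in all Hilbert spaces. The restriction on infinite elements can be deleted exactly when $C$ has a strictly positive functional (Theorem 2). Sufficiency is a short variation on the argument of [5], and our contribution is necessity. We also show that every nonseparable reflexive space contains a pointed cone satisfying (U), whereas no separable Banach space admits a counterexample with a pointed cone.

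Later work on Minty principles treats other situations. Crespi and Schrage [7] use the infinite elements of [5] in a theory for convex functions. Crespi, Hamel and Schrage [6] allow nonconvex functions, but take a separate Dini derivative for each polar functional. It is classical that pointed cones in nonseparable spaces may lack strictly positive functionals, see e.g. [2, Example 4.1]. This fact only obstructs a proof by scalarization. A counterexample must satisfy (1) at all points while keeping all positive scalarizations semicontinuous, and we know of no published example of this kind with a pointed cone.

## 1. Preliminaries

Throughout, $K$ is a subset of a real linear space $X$, and $Y$ is a real Banach space with dual $Y'$. An *ordering cone* is a closed convex cone $C\ne Y$ with nonempty interior. We fix $e\in\operatorname{int}C$ and write $y\le z$ for $z-y\in C$. The cone is *pointed* if $C\cap(-C)=\{0\}$.

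Let $C'$ be the set of functionals in $Y'$ that are nonnegative on $C$. By separation, $y\in C$ if and only if $\langle\xi,y\rangle\ge0$ for all $\xi\in C'$. A functional in $Y'$ is *strictly positive* if it is positive on $C\setminus\{0\}$.

We recall the notions of [5]. Each $v\neq0$ defines an infinite element $v_\infty$, and positive multiples of $v$ define the same element. For a cone $W$ put $W_\infty=\{w_\infty\mid w\in W\setminus\{0\}\}$. In $\tilde Y=Y\cup Y_\infty$ the finite points keep their neighborhood bases. A base at $v_\infty$ consists of the sets $(y+W)\cup W_\infty$, where $y\in Y$ and $W$ is an open cone containing $v$. We put $-\tilde C=(-C)\cup(-C)_\infty$. The Dini derivative $f'(x,u)$ is the set of all limits in $\tilde Y$ of sequences

$$\frac{f(x+t_ku)-f(x)}{t_k},\qquad t_k\to0^+ .$$

The kernel $\ker K$ consists of the points $x^*\in K$ with $[x^*,x]\subset K$ for all $x\in K$. Let $x^*\in\ker K$ and $f:K\to Y$. We write $f\in IAR^+(K,x^*)$ if $t\mapsto f(x^*+t(x-x^*))$ is nondecreasing on $[0,1]$ for each $x\in K$. The point $x^*$ is a *$w$-minimizer* if $f(K)$ does not meet $f(x^*)-\operatorname{int}C$. Since $C\cap(-\operatorname{int}C)=\emptyset$, the first property implies the second.

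We abbreviate lower and upper semicontinuous to lsc and usc. A function $f$ is *scalarly lsc* (or *scalarly usc*) if $\langle\xi,f\rangle$ is lsc (or usc) for every $\xi\in C'$. The regularity assumed in Theorem 5 and Example 6 of [5] is that $f$ is scalarly lsc on every segment $[x^*,x]$.

We say that $C$ has the **Minty property** if, for all $X$, $K$, $x^*\in\ker K$ and all $f:K\to Y$ with this regularity,

$$x^*\text{ solves (1)}\quad\Longrightarrow\quad f\in IAR^+(K,x^*).$$

Only two facts about the topology of $\tilde Y$ are needed.

**Lemma 1.** *Let $w\in Y\setminus\{0\}$.*

*(a) If $y_k\to w$ in $Y$ and $\lambda_k\to+\infty$, then $\lambda_ky_k\to w_\infty$.*

*(b) If $q_k\in Y$, $q_k\to w_\infty$, and $\zeta\in Y'$ satisfies $\langle\zeta,w\rangle<0$, then $\langle\zeta,q_k\rangle<0$ for large $k$.*

*Proof.* (a) Let $y\in Y$ and let $W$ be an open cone containing $w$. For large $k$ we have $y_k-y/\lambda_k\in W$, hence $\lambda_ky_k\in y+W$.

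(b) Use the open cone $\{y\mid\langle\zeta,y\rangle<0\}$. $\square$

## 2. The extended VI and strictly positive functionals

We first record what a counterexample has to avoid. We use the scalar result of [4], stated in [5] as Corollary 2: if $\varphi$ is a real lsc function on a segment $[x^*,x]$ and

$$\liminf_{t\to0^+}\frac{\varphi(s+t(x^*-s))-\varphi(s)}{t}\le0\qquad\text{for all }s\in[x^*,x], \tag{2}$$

then $\varphi$ is nondecreasing from $x^*$ to $x$.

**Proposition 1.** *Let $f$ be scalarly lsc on $K=[x^*,x]$, and let $x^*$ solve (1). Suppose that $f(K)$ lies in a closed subspace $Y_0$ and that some $\eta\in C'$ is positive on $(C\cap Y_0)\setminus\{0\}$. Then $f\in IAR^+(K,x^*)$. In particular, an ordering cone with a strictly positive functional has the Minty property.*

*Proof.* Let $\xi\in C'$, $\delta>0$ and $\zeta=\xi+\delta\eta$. At $s\in K$ take difference quotients $q_k\in Y_0$, in the direction $x^*-s$, converging to an element of $-\tilde C$. If the limit is finite, then $\lim\langle\zeta,q_k\rangle\le0$.

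Otherwise the limit is $(-v)_\infty$ with $v\in C\setminus\{0\}$. By Lemma 1(b), no functional vanishing on $Y_0$ is positive at $v$, so $v\in Y_0$. Therefore $\langle\zeta,v\rangle>0$, and Lemma 1(b) gives $\langle\zeta,q_k\rangle<0$ for large $k$.

Thus $\langle\zeta,f\rangle$ satisfies (2) and is nondecreasing. Letting $\delta\to0$, we see that $\langle\xi,f\rangle$ is nondecreasing for every $\xi\in C'$. $\square$

A stronger form of semicontinuity is that of Penot and Théra [15]. In our setting it requires that, for every $s$ and $\delta>0$, we have $f\ge f(s)-\delta e$ on a neighborhood of $s$.

**Corollary 1.** *Let $C$ be pointed, let $f$ be scalarly lsc on $K=[x^*,x]$, and let $x^*$ solve (1). If $f(K)$ is separable, or if $f$ is lsc in the sense of Penot and Théra, then $f\in IAR^+(K,x^*)$. In particular, every pointed ordering cone in a separable Banach space has the Minty property.*

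*Proof.* The norm $\|y\|_e=\inf\{\lambda>0\mid-\lambda e\le y\le\lambda e\}$ is continuous on $Y$, and all elements of $C'$ are continuous for it.

In both cases $f(K)$ is separable for this norm. In the second case, fix $\delta>0$ and assign to each $s$ a member $V\ni s$ of a countable base of $K$ on which $f\ge f(s)-\delta e$. Two points $s,s'$ with the same $V$ satisfy $\|f(s)-f(s')\|_e\le\delta$.

Let $Y_0$ be the $\|\cdot\|_e$-closed span of $f(K)$. It is closed in $Y$. We now use the standard separability argument for strictly positive functionals, see [14]. Since $C$ is pointed, the sets $\{y\mid\langle\xi,y\rangle>0\}$, with $\xi\in C'$ and $\|\xi\|\le1$, cover $(C\cap Y_0)\setminus\{0\}$. By the Lindelöf property, countably many functionals $\xi_i$ suffice. Apply Proposition 1 with $\eta=\sum_i2^{-i}\xi_i$. $\square$

Hence a counterexample on a segment, with a pointed cone, must have nonseparable range. In particular it cannot be weakly continuous.

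## 3. An auxiliary usc vector function

The construction uses the following condition on $C$, which does not depend on the choice of $e$.

> **(U)** There is a family $(v_\gamma)_{\gamma\in\Gamma}$ in $C\setminus\{0\}$, with $\Gamma$ uncountable, such that for every $\varepsilon>0$ there is an integer $N\ge1$ with
> $$\frac1N\sum_{\gamma\in F}v_\gamma\le\varepsilon e\qquad\text{for all }F\subset\Gamma\text{ with }|F|=N .$$

This is an order version of the uniformly Banach–Saks null sets discussed in [10]. Similar averages define Kelley's intersection number [13]. The vectors $v_\gamma$ need not be distinct. Thus a cone that is not pointed satisfies (U), with a constant family in $C\cap(-C)$.

**Example 1.** Let $\Gamma$ be uncountable, let $Y$ be the Hilbert space $\mathbb R\times\ell_2(\Gamma)$, and let

$$C=\{(t,y)\mid t+y_\gamma\ge0\text{ for all }\gamma\in\Gamma\}.$$

This is an ordering cone with interior point $e=(1,0)$. It is pointed, since the only constant function in $\ell_2(\Gamma)$ is zero. Let $v_\gamma=(0,\mathbf 1_{\{\gamma\}})$. Then $\sum_{\gamma\in F}v_\gamma\le e$ for every finite $F$, so (U) holds.

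For the rest of this section assume (U). Passing to a subfamily and multiplying by a positive constant, we may assume that $\|v_\gamma\|\le1$ and that $\Gamma$ is an uncountable subset of the Cantor space $\Delta=\{0,1\}^{\mathbb N}$. Put $v_\gamma=0$ for $\gamma\in\Delta\setminus\Gamma$, and $v(F)=\sum_{\gamma\in F}v_\gamma$ for finite $F\subset\Delta$.

The integer $N$ in (U) may be replaced by any multiple, and $v(F)$ increases with $F$. So there are positive multiples $N_n$ of $8$ such that

$$v(F)\le4^{-n}N_n\,e\qquad\text{whenever }F\subset\Delta,\ |F|\le N_n\quad(n\ge1). \tag{3}$$

Put $P_0=1$ and $P_n=N_1\cdots N_n$, so that $P_n\ge8^n$.

Write $\operatorname{fr}t=t-\lfloor t\rfloor$. For $t\in\mathbb R$ and $w=(w_1,\dots,w_{N_n})\in\Delta^{N_n}$ define

$$F_n(t,w)=\{w_j\mid1\le j\le N_n\operatorname{fr}t\},\qquad B_n(t,w)=(1-\operatorname{fr}t)\,e+\frac{4^n}{N_n}\,v(F_n(t,w)).$$

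Here $F_n(t,w)$ is a set, so repeated entries count once. Let $Z=\prod_{n\ge1}\Delta^{N_n}$, with the product topology. For $\sigma\in\mathbb R$ and $z=(z^n)_{n\ge1}\in Z$ put

$$A(\sigma,z)=\sum_{n=1}^\infty\frac1{P_{n-1}}\,B_n(P_{n-1}\sigma,z^n). \tag{4}$$

One may view $\sigma$ as a counter whose $n$-th digit tells how many entries of $z^n$ are switched on. A carry switches them all off. At the same moment the coefficient of $e$ jumps upwards, and by (3) this jump covers the loss.

**Lemma 2.** *The function $A:\mathbb R\times Z\to Y$ is bounded, takes values in $C$, and is scalarly usc.*

*Proof.* The values of $B_n$ lie in $C$ and have norm at most $\|e\|+4^n$. Hence (4) converges uniformly to a bounded function with values in $C$. It remains to show that $\langle\xi,B_n\rangle$ is usc at each point $(t,w)$, for $\xi\in C'$.

Let $t$ be an integer. Then $B_n(t,w)=e$. For $t\le t'<t+1/N_n$ the set $F_n(t',w')$ is empty, so $B_n(t',w')\le e$. For $t-1<t'<t$, inequality (3) gives $B_n(t',w')\le(t-t')e+e$. These bounds hold for all $w'$, which settles this case.

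Let $t$ not be an integer. Then $\operatorname{fr}$ is continuous at $t$, and $\lfloor N_n\operatorname{fr}t'\rfloor\le\lfloor N_n\operatorname{fr}t\rfloor$ for $t'$ near $t$. Given $\delta>0$, the set $H=\{\gamma\mid\langle\xi,v_\gamma\rangle>\delta\}$ is finite. Indeed, by (3) it has fewer than $N_m$ elements as soon as $4^{-m}\langle\xi,e\rangle\le\delta$.

For $w'$ near $w$, each $w'_j$ therefore either equals $w_j$ or lies outside $H$. Thus, near $(t,w)$, we have $F_n(t',w')\cap H\subset F_n(t,w)$, and consequently

$$\langle\xi,v(F_n(t',w'))\rangle\le\langle\xi,v(F_n(t,w))\rangle+N_n\delta .$$

Since $\delta$ is arbitrary, the proof is complete. $\square$

The next lemma shows that at every point $A$ has arbitrarily small increments whose directions converge to a direction of $C$. The uncountability of $\Gamma$ enters here.

**Lemma 3.** *For every $(\sigma,z)\in\mathbb R\times Z$ there are $\gamma\in\Gamma$ and an infinite set $J\subset\mathbb N$ with the following property. For each $n\in J$ there is $\hat z\in Z$, differing from $z$ only in one entry of the block $z^n$, such that*

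$$A(\sigma+1/P_n,\hat z)-A(\sigma,z)=\frac{4^nv_\gamma-ne}{P_n}. \tag{5}$$

*Proof.* Choose $\gamma\in\Gamma$ different from the countably many entries of $z$. Put $a_m=\operatorname{fr}(P_{m-1}\sigma)$ and $d_m=\lfloor N_ma_m\rfloor$, so that

$$N_ma_m=d_m+a_{m+1}.$$

If $d_m=N_m-1$, then $1-a_{m+1}=N_m(1-a_m)$. Since $0<1-a_m\le1$, this cannot hold for all large $m$. Hence $J=\{n\mid d_n\le N_n-2\}$ is infinite.

Fix $n\in J$, and obtain $\hat z$ by replacing the entry $z^n_{d_n+1}$ with $\gamma$. For $m\le n$ put $a'_m=a_m+P_{m-1}/P_n$. Then

$$N_na'_n=d_n+1+a_{n+1}<N_n,\qquad N_ma'_m=d_m+a'_{m+1}\quad(m<n).$$

Downward induction gives $a'_m<1$ for all $m\le n$. Therefore $a'_m=\operatorname{fr}(P_{m-1}(\sigma+1/P_n))$. Moreover, $\lfloor N_na'_n\rfloor=d_n+1$ and $\lfloor N_ma'_m\rfloor=d_m$ for $m<n$.

It follows that the $m$-th term of (4) changes by $-e/P_n$ for $m<n$, and by $(4^nv_\gamma-e)/P_n$ for $m=n$. For $m>n$ it does not change, because $P_{m-1}/P_n$ is an integer. Summation gives (5). $\square$

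## 4. The extended VI solved by every point

We now transfer $A$ to an interval. The increments (5) have to be available on both sides of a point, and at distances much smaller than their size.

**Theorem 1.** *Let $C$ be an ordering cone satisfying (U) in a Banach space $Y$. Let $h:[0,1]\to Y$ be continuous and let $\varepsilon>0$. Then there are a function $f:[0,1]\to Y$ and an $F_\sigma$ set $E\subset(0,1)$ of Lebesgue measure zero such that:*

*(a) $f\le h$ and $\|f-h\|\le\varepsilon$ on $[0,1]$, and $f=h$ outside $E$;*

*(b) $f$ is scalarly lsc;*

*(c) for any distinct $x,x^*\in[0,1]$ there is $v\in C\setminus\{0\}$ with $(-v)_\infty\in f'(x,x^*-x)$, and for $x\notin E$ one can take $v=e$.*

*In particular, every $x^*\in[0,1]$ solves (1) with $K=[0,1]$.*

*Proof.* We keep the notation of Section 3.

**A. Expansions.** Put $L_n=2^{-n}P_n$, which is an integer. By uniform continuity of $h$, choose integers $Q_n\ge L_n$ such that, for $s,s'\in[0,1]$,

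$$|s-s'|\le\frac1{Q_n}\quad\Longrightarrow\quad|s-s'|+\|h(s)-h(s')\|\le\frac1{P_{n+1}}. \tag{6}$$

Let $I_n=\{(m,j)\mid1\le m\le n,\ 1\le j\le N_m\}$ and consider the finite alphabet

$$D_n=\{-Q_n,\dots,Q_n\}\times\{0,\dots,L_n\}\times\{0,1\}^{I_n}.$$

Number its letters $(k,l,b)$ by a bijection $\nu_n:D_n\to\{0,\dots,|D_n|-1\}$, in such a way that letters with smaller $k$ get smaller numbers. Put $R_n=|D_1|\cdots|D_n|$, so that $R_n\ge2Q_n$.

On the compact space $\Omega=\prod_nD_n$ define

$$p(\omega)=\sum_{n=1}^\infty\frac{\nu_n(\omega_n)}{R_n}.$$

This is the usual expansion with variable base. The map $p$ is continuous, maps onto $[0,1]$, and is nondecreasing for the lexicographic order. If a point has two expansions, one of them eventually consists of first letters and the other of last letters.

**B. Definition of $f$.** For $\omega_n=(k_n,l_n,b_n)$ put

$$\sigma(\omega)=\sum_n\frac{l_n}{P_n},\qquad z^m_j(\omega)=\big(b_n(m,j)\big)_{n\ge m}\in\Delta,$$

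$$\tau(\omega)=\sum_n\Big(\frac{|k_n|}{Q_n}+\frac{l_n}{L_n}\Big)\in[0,+\infty],\qquad\theta(\omega)=2^{-\tau(\omega)}\in[0,1].$$

The map $z:\Omega\to Z$ is continuous, and so is $\sigma$, because $l_n/P_n\le2^{-n}$. The function $\tau$ is lsc, so $\theta$ is usc. (Weights of this kind are familiar from the Lelek functions associated with Erdős spaces [8].) Define

$$G(\omega)=\theta(\omega)\,e+\theta(\omega)^2A(\sigma(\omega),z(\omega)).$$

Products of nonnegative usc functions are usc. By Lemma 2, $G$ is therefore bounded, takes values in $C$, and is scalarly usc.

The first and last letters of $D_n$ have $|k|=Q_n$. Hence $\theta$ and $G$ vanish on the expansions of $0$, of $1$, and of all points with two expansions. We may thus regard them as functions on $[0,1]$. The upper level sets of $\theta$ and of $\langle\xi,G\rangle$, $\xi\in C'$, are images of compact sets under $p$. So $\theta$ is usc and $G$ is scalarly usc on $[0,1]$.

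Put $E=\{s\mid\theta(s)>0\}$, an $F_\sigma$ subset of $(0,1)$. Under Lebesgue measure the letters are independent and uniformly distributed, and $|k_n|\ge Q_n/2$ has probability at least $1/2$. Hence $\tau=+\infty$ almost everywhere, and $E$ is null.

Choose $c>0$ with $c\sup\|G\|\le\varepsilon$ and set

$$f=h-cG.$$

Then (a) and (b) hold.

**C. Reduction of (c).** Fix $x\neq x^*$. It suffices to find $v\in C\setminus\{0\}$, numbers $r_n>0$, and points $x_n\ne x$ on the same side of $x$ as $x^*$, such that along an infinite set of indices

$$r_n\to0,\qquad|x_n-x|+\|h(x_n)-h(x)\|=o(r_n),\qquad\frac{G(x_n)-G(x)}{r_n}\to v. \tag{7}$$

Indeed, then $t_n=(x_n-x)/(x^*-x)\to0^+$ and $r_n/t_n\to+\infty$. By Lemma 1(a),

$$\frac{f(x_n)-f(x)}{t_n}=\frac{r_n}{t_n}\,\big(-cv+o(1)\big)\to(-v)_\infty .$$

**D. The case $x\notin E$.** Let $n$ be so large that $2/R_n<|x^*-x|$. The closed interval of length $2/R_n$ going from $x$ towards $x^*$ contains an interval $[i/R_n,(i+1)/R_n]$ with $i$ an integer. The latter is the image under $p$ of all sequences with certain prescribed first $n$ letters. Continue these letters by letters with $k=l=0$, and let $x_n$ be the resulting point.

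Each of the first $n$ letters contributes at most $2$ to $\tau$. So $r_n:=\theta(x_n)\ge4^{-n}$, and in particular $x_n\ne x$. Since $x_n\to x$, $\theta(x)=0$ and $\theta$ is usc, we have $r_n\to0$.

As $|x_n-x|\le2/R_n\le1/Q_n$, condition (6) gives

$$|x_n-x|+\|h(x_n)-h(x)\|\le8^{-n}=o(r_n).$$

Finally, $G(x)=0$ and $G(x_n)/r_n\to e$, because $A$ is bounded. Thus (7) holds with $v=e$.

**E. The case $x\in E$.** The point $x$ has a unique expansion $\omega$, and $\tau(\omega)<+\infty$. Hence $|k_n|<Q_n$ and $l_n<L_n$ for all large $n$. Take $\gamma$ and $J$ from Lemma 3, applied to $(\sigma(\omega),z(\omega))$.

For large $n\in J$, let $\hat z$ be as in that lemma and let $\hat z^n_j$ be its changed entry. Obtain $\hat\omega\in\Omega$ from $\omega$ by three changes:

- replace $k_n$ by $k_n+\operatorname{sign}(x^*-x)$;
- replace $l_n$ by $l_n+1$;
- rewrite the bits $b_i(n,j)$, $i\ge n$, so that they form the sequence $\hat z^n_j$.

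Then $\sigma(\hat\omega)=\sigma(\omega)+1/P_n$ and $z(\hat\omega)=\hat z$. Put $x_n=p(\hat\omega)$ and $r_n=4^n/P_n$, so that $r_n\le2^{-n}$.

The sequences $\omega$ and $\hat\omega$ first differ at place $n$. By the numbering of $D_n$ and the uniqueness of the expansion of $x$, the point $x_n$ differs from $x$ and lies on the side of $x^*$. Also $|x_n-x|\le1/R_{n-1}\le1/Q_{n-1}$, so (6) yields

$$|x_n-x|+\|h(x_n)-h(x)\|\le1/P_n=o(r_n).$$

The bits do not enter $\tau$. Therefore

$$|\theta(x_n)-\theta(x)|\le|\tau(\hat\omega)-\tau(\omega)|\le\frac1{Q_n}+\frac1{L_n}\le\frac{2^{n+1}}{P_n}=o(r_n).$$

Using the boundedness of $A$ and (5), we obtain

$$G(x_n)-G(x)=\theta(x)^2\,\frac{4^nv_\gamma-ne}{P_n}+o(r_n)=r_n\,\theta(x)^2v_\gamma+o(r_n).$$

Thus (7) holds with $v=\theta(x)^2v_\gamma\in C\setminus\{0\}$. This proves (c). The last assertion follows, since $f'(x^*,0)=\{0\}$. $\square$

**Corollary 2.** *Let $C$ satisfy (U). There is a bounded scalarly lsc function $f:[0,1]\to Y$ such that $x^*=0$ solves (1) and*

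$$f(x)\in f(0)-\operatorname{int}C\qquad\text{for all }x\in(0,1].$$

*In particular, $0$ is not a $w$-minimizer and $C$ does not have the Minty property.*

*Proof.* Apply Theorem 1 to $h(x)=-xe$. Then $f(0)=0$ and $f(x)\le-xe$. $\square$

With the cone of Example 1, this answers the question following Example 6 of [5] in the affirmative. Taking $|\Gamma|=\aleph_1$ gives an image space of density $\aleph_1$, which is the least possible among Banach spaces by Corollary 1.

**Remark 1.** By Theorem 1(c), the interior condition in Theorem 5 of [5] holds at every $x\notin E$ with $x\ne x^*$. So even for a pointed cone it cannot be waived on a set that is both null and meagre.

The construction extends to arbitrary star-shaped feasible sets.

**Corollary 3.** *Let $C$ satisfy (U), let $x^*\in\ker K$, and let $h:K\to Y$ be continuous on every segment $[x^*,x]$. For every $\varepsilon>0$ there is $f:K\to Y$, scalarly lsc on these segments, such that $\|f-h\|\le\varepsilon$ on $K$ and $x^*$ solves (1).*

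*Proof.* Consider the intersection of $K$ with a ray starting at $x^*$. Unless it equals $\{x^*\}$, it is a compact segment or the union of a sequence of consecutive compact segments, finitely many of which cover any $[x^*,x]$ contained in it. Apply Theorem 1 on each segment and put $f(x^*)=h(x^*)$. The pieces agree with $h$ at their endpoints, so they define a function with the required properties. $\square$

**Example 2.** Let $Y=\ell_\infty(\Gamma)$, $\Gamma\neq\emptyset$, be ordered by the Pareto cone of nonnegative functions. If $\Gamma$ is countable, any summable family of positive weights defines a strictly positive functional. If $\Gamma$ is uncountable, the functions $\mathbf 1_{\{\gamma\}}$ satisfy (U). Hence the Pareto cone has the Minty property if and only if the set of criteria is countable.

## 5. Superreflexive image spaces

A Banach space is superreflexive if and only if it has an equivalent uniformly smooth norm [9]. For such a norm the modulus

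$$\rho(t)=\sup\Big\{\tfrac12\big(\|y+tv\|+\|y-tv\|\big)-1\ \Big|\ \|y\|=\|v\|=1\Big\}$$

satisfies $\rho(t)/t\to0$ as $t\to0^+$. In these spaces Proposition 1 and Theorem 1 together cover all ordering cones.

**Theorem 2.** *For an ordering cone $C$ in a superreflexive Banach space $Y$ the following are equivalent:*

*(i) $C$ has a strictly positive functional;*

*(ii) $C$ has the Minty property;*

*(iii) for every scalarly lsc $f:[0,1]\to Y$, each solution of (1) is a $w$-minimizer;*

*(iv) $C$ does not satisfy (U).*

*Thus, if $C$ has no strictly positive functional, the conclusions of Theorem 1 hold.*

*Proof.* Proposition 1 gives (i)⇒(ii), the implication (ii)⇒(iii) was noted in Section 1, and Corollary 2 gives (iii)⇒(iv). It remains to assume that (i) fails and to prove (U). We may suppose that $C$ is pointed and that the norm is uniformly smooth.

We claim that every countable set $S\subset Y'$ annihilates some unit vector of $C$. Since $C$ is pointed, $C'$ separates the points of $Y$. By reflexivity, its span is norm dense in $Y'$. So $S$ lies in the closed span of a sequence $\xi_i\in C'$ with $\|\xi_i\|\le1$. The functional $\sum_i2^{-i}\xi_i$ is not strictly positive, hence vanishes at some unit vector $v\in C$. Then every $\xi_i$ vanishes at $v$, which proves the claim.

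For each $y\neq0$ fix $\zeta_y\in Y'$ with $\|\zeta_y\|=1$ and $\langle\zeta_y,y\rangle=\|y\|$. By the claim and transfinite recursion, choose unit vectors $v_\alpha\in C$, $\alpha<\omega_1$, such that $\langle\zeta_y,v_\alpha\rangle=0$ whenever $y$ is a nonzero finite sum of earlier vectors. There are only countably many such sums at each step.

We estimate these sums in the manner of Banach and Saks [1]. If $y\ne0$, $\|v\|=1$ and $\langle\zeta_y,v\rangle=0$, then $\|y-v\|\ge\|y\|$. The definition of $\rho$ then gives

$$\|y+v\|\le\|y\|+2\|y\|\,\rho(1/\|y\|).$$

Given $\delta>0$, choose $a>0$ such that $2t\rho(1/t)\le\delta$ for $t\ge a$. For $\alpha_1<\dots<\alpha_N$ the partial sums $y_j=v_{\alpha_1}+\dots+v_{\alpha_j}$ satisfy

$$\|y_{j+1}\|\le\max\{a+1,\ \|y_j\|+\delta\}.$$

Hence $\|y_N\|\le a+1+N\delta$. For $N\ge(a+1)/\delta$, every average of $N$ members of the family therefore has norm at most $2\delta$.

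Finally, let $\varepsilon>0$. Since $\varepsilon e\in\operatorname{int}C$, we can choose $\delta$ so small that $\|y\|\le2\delta$ implies $y\le\varepsilon e$. This proves (U). $\square$

## 6. Pointed cones without the Minty property

We now fix the space and let the cone vary. Recall that a system $(v_\gamma,\xi_\gamma)_{\gamma\in\Gamma}$ in $Y\times Y'$ is biorthogonal if $\langle\xi_\beta,v_\gamma\rangle$ equals $1$ for $\beta=\gamma$ and $0$ otherwise. It is *M-basic* if, in addition, the $\xi_\gamma$ separate the points of the closed span of the $v_\gamma$.

**Theorem 3.** *If a Banach space $Y$ has an uncountable M-basic system, then it contains a pointed ordering cone satisfying (U). This is the case whenever no countable subset of $Y'$ separates the points of $Y$.*

*Proof.* Write the system as $(e,\xi_0)$ together with $(v_\gamma,\xi_\gamma)_{\gamma\in\Gamma}$. Rescale it so that all its functionals have norm one, and let $V$ be the closed span of all its vectors. Define

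$$C=\big\{y\in Y\ \big|\ \langle\xi_0,y\rangle\ge\operatorname{dist}(y,V),\ \ \langle\xi_0+\xi_\gamma,y\rangle\ge0\text{ for all }\gamma\in\Gamma\big\}.$$

This closed convex cone contains the ball of radius $1/2$ about $e$. If $\pm y\in C$, then $\langle\xi_0,y\rangle=0$, $y\in V$, and $\langle\xi_\gamma,y\rangle=0$ for all $\gamma$. Hence $y=0$, and $C$ is pointed. Moreover $v_\gamma\in C$, and $e-\sum_{\gamma\in F}v_\gamma\in C$ for every finite $F\subset\Gamma$. So (U) holds.

The second assertion follows from the transfinite form of Mazur's construction of basic sequences, see [11]. We include the argument. For $\alpha<\omega_1$ choose recursively a countable set $S_\alpha$ in the unit ball of $Y'$ such that $\|y\|=\sup_{\xi\in S_\alpha}\langle\xi,y\rangle$ on the span of $\{v_\beta\mid\beta<\alpha\}$. Then choose a unit vector $v_\alpha$ annihilated by the countable set $\bigcup_{\beta\le\alpha}S_\beta$.

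For $\alpha\le\omega_1$, the truncations $T_\alpha\big(\sum_\beta a_\beta v_\beta\big)=\sum_{\beta<\alpha}a_\beta v_\beta$ of finite linear combinations do not increase the norm. They therefore extend to the closed span $V$ of the $v_\beta$. The formula $(T_{\alpha+1}-T_\alpha)y=\langle\xi_\alpha,y\rangle v_\alpha$ defines biorthogonal functionals on $V$, which we extend to $Y$.

For $y\in V$, the map $\alpha\mapsto T_\alpha y$ is continuous at limit ordinals. Indeed, this holds for finite combinations and passes to uniform limits. If all $\xi_\alpha$ vanish at $y$, transfinite induction gives $T_\alpha y=0$ for all $\alpha\le\omega_1$. Thus $y=T_{\omega_1}y=0$. $\square$

A Banach space has *Corson's property* [3, 16] if every family of closed convex subsets with empty intersection has a countable subfamily with empty intersection. Reflexive spaces have it, being countable unions of weakly compact balls.

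**Corollary 4.** *Let $Y$ have Corson's property. Then all pointed ordering cones in $Y$ have the Minty property if and only if some countable subset of $Y'$ separates the points of $Y$. For reflexive $Y$, this holds if and only if $Y$ is separable.*

*Proof.* Necessity follows from Theorem 3 and Corollary 2.

Conversely, let a sequence $(\zeta_i)$ in $Y'$ separate points and let $C$ be a pointed ordering cone. For each $i$, the set $\{y\mid\langle\zeta_i,y\rangle=1\}$ and the null spaces of all $\xi\in C'$ have empty intersection. By Corson's property, there are countably many elements of $C'$ whose common null space misses this set, and so lies in the null space of $\zeta_i$.

Collecting these functionals over all $i$ and rescaling, we obtain a sequence $\xi_j\in C'$, $\|\xi_j\|\le1$, that separates points. Then $\sum_j2^{-j}\xi_j$ is strictly positive, and Proposition 1 applies.

If $Y$ is reflexive, a separating set spans a norm dense subspace of $Y'$. Hence a countable separating set exists exactly when $Y'$, or equivalently $Y$, is separable. $\square$

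## 7. Final remarks

The construction is sharp in three respects. For a pointed cone, the range of a counterexample cannot be separable. Its semicontinuity, which is exactly that assumed in [5], cannot be strengthened to that of Penot and Théra. In superreflexive spaces it applies to every ordering cone that admits any counterexample at all.

Outside reflexive spaces, nonseparability alone does not guarantee a counterexample with a pointed cone. The Johnson–Lindenstrauss space [12] is nonseparable, has a countable separating set of functionals, and has Corson's property [16]. By Corollary 4, all its pointed ordering cones have the Minty property. On the other hand, Corson's property cannot be omitted from that corollary. The space $\ell_\infty$ has a countable separating set of functionals, but it contains a copy of $\ell_1(\omega_1)$, so Theorem 3 applies to it.

Uniform smoothness was used only to make the averages in (U) uniformly small. We do not know whether the equivalence of (i) and (ii) in Theorem 2 holds in every reflexive space.
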